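# HOW FAST MAY THE SAMPLE SIZES GROW IN THE EMPIRICAL BAYES ESTIMATION PROBLEM?

Claude

*Autonomous unpublished manuscript*

## —NECESSARY AND SUFFICIENT CONDITIONS IN THE NORMAL CASE—

## Abstract

Let $\theta_1,\theta_2,\dots$ be iid with unknown distribution $G$, and let the $n$th problem supply $m(n)$ observations from $N(\theta_n,1)$, where $\{m(n)\}$ is any known, nonrandom sequence. Put $m=m(n+1)$. Let $R_n$ be the squared-error risk of an empirical Bayes estimator of $\theta_{n+1}$ and $R^m(G)$ the Bayes risk. We determine exactly which sequences allow one procedure to match the Bayes rule at every fixed $G$ in a class. The ratio $R_n/R^m(G)$ can be made to tend to 1 for all nondegenerate $G$ if and only if $m(n)$ is bounded; for those with a finite $p$th moment ($p>0$) if and only if $m(n)=o(\log n)$; and for those on $[0,1]$ if and only if $\limsup m(n)/\log n\le 8$. The weaker goal $R_n-R^m(G)=o(1/m)$ can be reached for all $G$ if and only if $\liminf m^{-1/2}\sum_{j\le n}\exp\{-\lambda m/m(j)\}>0$ for every $\lambda>0$. The corresponding condition for priors on $[0,1]$ is also found. For nondecreasing sequences with $m(2n)=O(m(n))$, both conditions reduce to $m(n)=O(n^2)$. The results on the ratio rest on an inequality in which the error of deconvolution is multiplied by the Bayes risk.

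## 1. Introduction

This paper concerns empirical Bayes estimation of a normal mean when the component problems have different sample sizes. O'Bryan and Susarla [10] obtained rates for this problem under the assumption $m(n)\le\bar m<\infty$. Their excess risk is a negative power of $n$, with exponent proportional to $1/\bar m$, for priors on $[0,1]$, and a negative power of $\log n$ under a moment condition. We ask what can replace the bound $\bar m$. The answers are necessary and sufficient conditions on the sequence $\{m(n)\}$, with no regularity imposed on it.

For equal sample sizes much is known. Zhang [15], Brown and Greenshtein [1] and Jiang and Zhang [8] constructed general procedures, and the last two papers study the ratio of the risk to the oracle risk in the compound problem. Sharp minimax rates are due to Polyanskiy and Wu [11], Chen and Wu [4] and Liu [9]. For unequal variances, Jiang [7], Soloff, Guntuboyina and Sen [12] and Chen, Deb and Ignatiadis [3] bound the excess risk averaged over the components, with the variances held between two positive constants. These results do not cover a present problem that is far more precise than its predecessors. There the usual deconvolution bound has the form $n^{-c/m}$, while the Bayes risk can be exponentially small in $m$. Comparing the two gives nothing once $m$ is of larger order than $(\log n)^{1/2}$.

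By sufficiency we may take the data to be the sample means
$$X_j=\theta_j+m(j)^{-1/2}Z_j ,$$
where the $\theta_j$ are iid $G$ and the $Z_j$ are independent standard normal variables. We always abbreviate $m(n+1)$ by $m$. For a rule $t_n=t_n(X_1,\dots,X_n;X_{n+1})$ put
$$R_n(G)=\mathrm E(t_n-\theta_{n+1})^2,\qquad D_n(G)=R_n(G)-R^m(G),$$
where $R^m(G)\le 1/m$ is the Bayes risk with sample size $m$. If $m\to\infty$, the sample mean already satisfies $D_n(G)\to0$. The excess risk must therefore be measured against the Bayes risk, or at least against the risk $1/m$ of the sample mean.

DEFINITION. A sequence of rules is *ratio optimal* on a class of priors if $R_n(G)/R^m(G)\to1$ for every nondegenerate $G$ in the class. It is *efficient* on the class if $mD_n(G)\to0$ for every $G$ in the class.

The sample mean is not efficient in general. Wu and Verdú [13] show that, as $m\to\infty$, $mR^m(G)$ tends to 1 for absolutely continuous $G$, tends to 0 for discrete $G$, and may oscillate for singular $G$.

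Theorems 3.1, 4.2 and 5.1 show that such rules exist exactly under the following conditions. Here $p>0$ is fixed, and the conditions in the last column are required for every $\lambda>0$.

| Class of priors | Ratio optimal rules exist iff | Efficient rules exist iff |
|---|---|---|
| all priors | $\sup m(n)<\infty$ | $\liminf m^{-1/2}\sum_{j\le n}e^{-\lambda m/m(j)}>0$ |
| finite $p$th moment | $m(n)=o(\log n)$ | the same as for all priors |
| priors on $[0,1]$ | $\limsup m(n)/\log n\le8$ | $\liminf m^{-1/2}\sum_{j\le n}(1+\sqrt m/m(j))^{-\lambda\sqrt m}>0$ |

We shall usually rescale the present problem to have unit variance. With $\phi$ the standard normal density, let
$$f_G=G*\phi,\qquad t_G(x)=x+\frac{f_G'(x)}{f_G(x)},\qquad r_G(x)=\int(\theta-t_G(x))^2\phi(x-\theta)\,dG(\theta).$$
For sample size one, $t_G$ is the Bayes rule and $R(G)=\int r_G$ is the Bayes risk. Put $L=m^{1/2}$ and let $G_L$ be the law of $L\theta$. If $\tau(x)=Lt_n(X_1,\dots,X_n;x/L)$, then
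$$mR^m(G)=R(G_L),\qquad mD_n(G)=\mathrm E\int(\tau-t_{G_L})^2f_{G_L}. \tag{1.1}$$
No moment of $G$ is needed here. The score $s=f_G'/f_G$ is the conditional mean of $-Z$ given $\theta+Z$, so
$$\int s^2f_G\le1,\qquad \int s^4f_G\le3. \tag{1.2}$$

Section 2 treats the density and its derivatives. Sections 3 and 4 deal with ratio optimality and Section 5 with efficiency. Throughout, $\ell=\log n$, $Z$ is standard normal, $\hat G(t)=\int e^{it\theta}dG$, and $\|\cdot\|_1,\|\cdot\|_2$ are Lebesgue norms. The positive constants $c,C$ may change from line to line and are absolute unless we say otherwise. A *rational prior* has finitely many atoms, with rational locations and weights. We fix an enumeration of these priors and use it to break ties, which makes all our rules measurable.

## 2. Estimation of a density and its derivatives

Fix a real even Schwartz function $K$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_\omega(x)=\omega K(\omega x)$ and $\kappa(x)=(1+x^2)^{-1}$. For $\omega\ge1$ and $0\le\nu\le4$,
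$$|\phi^{(\nu)}-K_\omega*\phi^{(\nu)}|\le Ce^{-\omega^2/4}\kappa , \tag{2.1}$$
because the Fourier transform of this difference and the second derivative of that transform have $L_1$ norms at most $Ce^{-\omega^2/4}$.

Thus discarding the frequencies above $\omega$ causes an error of at most $Ce^{-\omega^2/4}$. We first show that positivity of the priors multiplies this bound by the Bayes risk. The reason is that a prior with small Bayes risk lies close to a separated set.

LEMMA 2.1. *For every prior $H$ there is a set $\Lambda$, whose points are more than 1 apart, such that $\int\operatorname{dist}(\theta,\Lambda)^2dH\le CR(H)$.*

PROOF. Let $I_k=[k,k+1)$, and let $\gamma_k$ be the minimum over $a$ of $\int_{[k-1,k+2)}(\theta-a)^2dH$, attained at $a_k$. On $I_k$ we have $r_H\ge\phi(2)\gamma_k$, so $\sum\gamma_k\le R(H)/\phi(2)$.

List the intervals $I_k$ of positive mass in order of nonincreasing mass. Keep each one unless an adjacent interval has already been kept. Let $\Lambda$ consist of the conditional means $b_k$ of $H$ on the kept intervals. Every $I_k$ of positive mass is equal or adjacent to a kept $I_j$ with $H(I_j)\ge H(I_k)$. By Jensen's inequality,
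$$\int_{I_k}(\theta-b_j)^2dH\le2\int_{I_k}(\theta-a_k)^2dH+2H(I_j)(b_j-a_k)^2\le4\gamma_k .$$
Summation over $k$ completes the proof. ∎

The next proof interpolates on $\Lambda$ and uses a majorant that vanishes quadratically there. Related devices appear in super-resolution (Candès and Fernandez-Granda [2]) and in the comparison of moments (Wu and Yang [14]).

THEOREM 2.1. *There are absolute constants $\omega_0\ge1$ and $C_1$ with the following property. Each prior $H$ determines a function $W_H\ge0$ satisfying*
$$\int W_H\le CR(H),\qquad W_H(x)\le CW_H(y)\quad\text{for }|x-y|\le3, \tag{2.2}$$
*such that, if $\omega\ge\omega_0$ and $G$ is a prior with $\int_{-2\omega}^{2\omega}|\hat G-\hat H|\le\delta$, then*
$$|f_G^{(\nu)}-f_H^{(\nu)}|\le C_1\{\delta+e^{-\omega^2/4}W_H\},\qquad \nu=0,1,2. \tag{2.3}$$

PROOF. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. With $\Lambda$ from Lemma 2.1, put
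$$w(\theta)=1-\sum_{a\in\Lambda}\{1-(\theta-a)^2\}\chi(\theta-a),\qquad W_H(x)=\int\kappa(\theta-x)w(\theta)\,dH(\theta).$$
Within distance $1/4$ of $\Lambda$ we have $w=\operatorname{dist}(\cdot,\Lambda)^2$, and elsewhere $1/16\le w\le1$. This gives (2.2).

Fix $x$, and write $\kappa_x=\kappa(\cdot-x)$ and $\mu=G-H$. For $r$ times continuously differentiable $g$, let $\|g\|_{(r)}=\max_{\nu\le r}\sup|g^{(\nu)}|/\kappa_x$. Define
$$S=\sup\Big\{\Big|\int g\,d\mu\Big|:\|g\|_{(2)}\le1\Big\}\le2 .$$
Fourier inversion gives $|\int K_\omega*h\,d\mu|\le C\delta\|h\|_1$, and therefore
$$\Big|\int h\,d\mu\Big|\le C\delta\|h\|_1+S\,\|h-K_\omega*h\|_{(2)} . \tag{2.4}$$
The mean value theorem and the inequality $\kappa_x(\theta-y)\le2(1+y^2)\kappa_x(\theta)$ show that $\|h-K_\omega*h\|_{(2)}\le C\|h\|_{(3)}/\omega$. Hence
$$\Big|\int h\,d\mu\Big|\le C(\delta+S/\omega)\|h\|_{(3)}. \tag{2.5}$$

Given $g$ with $\|g\|_{(2)}\le1$, let
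$$g_\Lambda(\theta)=\sum_{a\in\Lambda}\{g(a)+g'(a)(\theta-a)\}\chi(\theta-a).$$
Then $\|g_\Lambda\|_{(3)}\le C$ and $\|\kappa_xw\|_{(3)}\le C$, and Taylor's theorem gives $|g-g_\Lambda|\le C\kappa_xw$. Since $|\mu|\le G+H=\mu+2H$, (2.5) yields
$$\Big|\int g\,d\mu\Big|\le\Big|\int g_\Lambda\,d\mu\Big|+C\Big|\int\kappa_xw\,d\mu\Big|+2CW_H(x)\le C\{\delta+S/\omega+W_H(x)\}.$$
Take the supremum over $g$. If $\omega_0$ is large enough, the term $S/\omega$ can be absorbed, and $S\le C\{\delta+W_H(x)\}$. Now apply (2.4) and (2.1) to $h=\phi^{(\nu)}(x-\cdot)$. ∎

In Section 5 we also need linear estimators of $f_{G_L}$. We use Fourier estimators like those of [10], but weight the observations according to their precision, as Delaigle and Meister [5] do. The variable $Y_j=LX_j$ has conditional variance $v_j=m/m(j)$. We distinguish two cases:
$$\text{(U)}\ \ G\text{ unrestricted},\ \ d(v)=v;\qquad\quad\text{(B)}\ \ G\text{ on }[0,1],\ \ d(v)=L\log(1+v/L).$$
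In both, $\log(1+v)\le d(v)\le v$. For nonempty $J\subset\{1,\dots,n\}$ put
$$N_J(\lambda)=\sum_{j\in J}e^{-\lambda d(v_j)}. \tag{2.6}$$
The Hermite polynomials $He_\nu(y;v)=\mathrm E(y+iv^{1/2}Z)^\nu$ satisfy, for $Y\sim N(\vartheta,v)$,
$$\mathrm E\,He_\nu(Y;v)=\vartheta^\nu,\qquad \mathrm E\,He_\nu(Y;v)^2=\sum_{a=0}^\nu\binom\nu a^2a!\,v^a\vartheta^{2(\nu-a)}\le(\vartheta^2+\nu v)^\nu. \tag{2.7}$$

THEOREM 2.2. *In either case, for each integer $k\ge1$ there are positive constants $\lambda_k,V_k$, depending only on $k$, and estimators $f_{k,J}$ of $f=f_{G_L}$, based on $\{X_j:j\in J\}$, such that for $\nu=0,1$ and every measurable $h$ with $|h|\le1$,*
$$\|\mathrm Ef_{k,J}^{(\nu)}-f^{(\nu)}\|_1\le Ce^{-k},\qquad \mathrm E\|f_{k,J}^{(\nu)}-\mathrm Ef_{k,J}^{(\nu)}\|_2^2+\operatorname{Var}\int hf_{k,J}^{(\nu)}\le\frac{V_k}{N_J(\lambda_k)}. \tag{2.8}$$

PROOF. It is enough to construct from each $X_j$ a function $F_j$ that obeys the bias bound and satisfies
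$$\mathrm E\|F_j^{(\nu)}\|_1^2+\mathrm E\|F_j^{(\nu)}\|_2^2\le V_ke^{\lambda_kd(v_j)}. \tag{2.9}$$
The average of the $F_j$ with weights $e^{-\lambda_kd(v_j)}/N_J(\lambda_k)$ then satisfies (2.8) by independence. Let
$$F_j(x)=\frac1{2\pi}\int e^{-itx}\hat K(t/k)e^{-t^2/2}\chi_j(t)\,dt,\qquad \chi_j(t)=\exp\{itY_j+v_jt^2/2\}.$$
Then $\mathrm EF_j=K_k*f$, and (2.1) bounds the bias. After a translation by $Y_j$, the inequality
$$\|g\|_1+\|g\|_2\le C(\|\hat g\|_2+\|(\hat g)'\|_2) \tag{2.10}$$
bounds both norms of $F_j^{(\nu)}$ by $(1+v_j)e^{2k^2v_j}$ times a constant depending on $k$. This settles case (U). It also settles case (B) when $v_j\le L$, since then $d(v_j)\ge v_j\log2$.

In case (B) with $v_j>L$, replace $\chi_j$ by its Taylor polynomial $\sum_{\nu\le r}(it)^\nu He_\nu(Y_j;v_j)/\nu!$, where $r=\lceil16kL\rceil$. On $|t|\le2k$, both $\mathrm E\chi_j-\hat G_L$ and its derivative are bounded by $L(2kL)^r/r!\le Le^{-r}\le e^{-k}$. By (2.10), the bias bound is preserved. By (2.7), the root mean square of $\sup_{|t|\le2k}(|\chi_j|+|\chi_j'|)$ is at most
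$$(1+r)e^{2kL}(1+rv_j/L^2)^{r/2}\le(1+r)e^{2kL}(1+v_j/L)^{17kr/2}\le e^{Ck^2d(v_j)},$$
where we used $r\le17kL$ and $d(v_j)\ge L\log2$. Another application of (2.10) gives (2.9). ∎

## 3. Ratio optimality under the assumption $\Theta=[0,1]$

We begin with three lemmas that will also be used for unbounded priors.

LEMMA 3.1. (a) *If the support of $G$ contains two points less than $\Delta$ apart, then $R^m(G)\ge c(G,\Delta)e^{-m\Delta^2/8}$ for all $m\ge1$.*

(b) *If the support points of $G$ are at least $\Delta$ apart, then $R^m(G)\le4(1+\Delta)e^{-m\Delta^2/8}$.*

PROOF. (a) Call the points $a<b$, and choose $0<\epsilon<(b-a)/4$ with $b-a+4\epsilon\le\Delta$. If $x$ is within $\epsilon$ of $(a+b)/2$ and $\theta$ is within $\epsilon$ of $a$ or $b$, the likelihood is at least $(2\pi)^{-1/2}e^{-m\Delta^2/8}$. Both neighborhoods have positive mass, and any estimate is at least $(b-a)/4$ away from one of them. Integrate over these $x$.

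(b) The support point nearest to the observation has error at most $2|Z|/L$, and has no error if $|Z|<L\Delta/2$. Now use $\mathrm E[Z^2;|Z|\ge a]\le(1+a)e^{-a^2/2}$. ∎

The next lemma turns lower bounds on average risk into lower bounds at one fixed prior.

LEMMA 3.2. (a) *Under weak convergence of priors, $R_n$ is lower semicontinuous and $R^m$ is upper semicontinuous.*

(b) *Let $h_n$ be lower semicontinuous functions on a nonempty compact metric space, and suppose that at each point $h_n\le0$ for all large $n$. Then there are an $n_0$ and a nonempty open set on which $h_n\le0$ for all $n\ge n_0$.*

PROOF. By Fatou's lemma, the conditional risk of $t_n$ given $\theta_1,\dots,\theta_{n+1}$ is a nonnegative lower semicontinuous function. This proves the first assertion. Next, $R^m$ is the infimum of the risks of the rules $x+\psi(x)$ with $\psi$ bounded, and each of these risks is continuous in $G$. Part (b) is Baire's theorem applied to the closed sets $\bigcap_{n\ge n_0}\{h_n\le0\}$. ∎

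We use the van Trees inequality in the following form (Gill and Levit [6]). If a parameter has a smooth prior density with finite Fisher information $\mathcal I$, and is observed with independent normal errors of total precision $M$, then every estimator has Bayes risk at least $1/(M+\mathcal I)$.

LEMMA 3.3. *Let $0<\Delta_0<\Delta_1$ and $\limsup m(n)/\log n>8/\Delta_0^2$. Let $G^\Delta$ put mass $1/2$ at each of $0$ and $\Delta$. For any sequence of rules, $R_n(G^\Delta)/R^m(G^\Delta)$ is unbounded for some $\Delta\in[\Delta_0,\Delta_1]$.*

PROOF. Choose $a>8/\Delta_0^2$ such that $m(j)\ge a\log j$ infinitely often. Replace each such $j$ by the first index at which $\max_{i\le j}m(i)$ is attained. This gives infinitely many $n$ with
$$m=\max_{j\le n+1}m(j)\ge a\log n ,$$
and we restrict attention to them. By Lemma 3.1(b), $R^m(G^\Delta)=o(1/(nm))$.

Suppose the ratio is bounded for every $\Delta$. By Lemma 3.2, $R_n(G^\Delta)\le1/(4nm)$ for all large $n$ and all $\Delta$ in one interval. Give $\Delta$ a smooth density on that interval with information $\mathcal I<\infty$, and reveal which $\theta_j$ are nonzero. With probability $1/2$ the task is to estimate $\Delta$ from observations of total precision at most $(n+1)m$. The average risk is therefore at least $1/\{2(n+1)m+2\mathcal I\}$, a contradiction. ∎

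The rule for priors on $[0,1]$ fits estimated moments, as in [14]. For large $n$ let $k=\lfloor\ell/(5\log\ell)\rfloor$ and $M_\nu=n^{-1}\sum_{j\le n}He_\nu(X_j;1/m(j))$. Consider the rational priors $H$ on $[0,1]$ for which
$$\Big|\int\theta^\nu dH-M_\nu\Big|<n^{-1/2}\ell^{\nu+1},\qquad1\le\nu\le k. \tag{3.1}$$
Choose one carried by $\{0,1\}$ if possible, and otherwise one with the fewest atoms. Let $t_n$ be the Bayes rule against this $H$ for sample size $m$. If no such $H$ exists, let $t_n=0$.

THEOREM 3.1. *Ratio optimal rules on the class of priors on $[0,1]$ exist if and only if $\limsup m(n)/\log n\le8$. In that case the rules just defined are ratio optimal.*

PROOF. Necessity is Lemma 3.3 with $\Delta_1=1$ and $\Delta_0$ close to 1. For sufficiency, fix a nondegenerate $G$ and take $n$ large, so that $m\le9\ell$.

Let $\mathcal E$ be the event that $G$ itself satisfies (3.1). For $|x|\le\ell/2$, $v\le1$ and $\nu\le k$, we have $|He_\nu(x;v)|\le(|x|+\nu^{1/2})^\nu\le\ell^\nu$. Also $\mathrm P(|X_j|>\ell/2)\le e^{-c\ell^2}$. By (2.7), setting a summand of $M_\nu$ to zero when $|X_j|>\ell/2$ changes its mean by at most $\ell^\nu e^{-c\ell^2}$. Hoeffding's inequality for the truncated summands now gives $\mathrm P(\mathcal E^c)\le n^{-2}$. Since the loss is at most 1, $\mathcal E^c$ contributes at most $n^{-2}$ to $D_n(G)$. On $\mathcal E$ the prior $H$ exists, because the inequalities (3.1) are strict.

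*Case 1: $G$ has infinite support.* On $\mathcal E$, for $|t|\le2\ell^{3/4}$,
$$|\hat G(t)-\hat H(t)|\le2n^{-1/2}\ell^{k+1}e^{|t|}+\frac{2|t|^{k+1}}{(k+1)!}\le n^{-1/20+o(1)}.$$
Apply Theorem 2.1 with $G_L$ in the role of $H$ and $H_L$ in the role of $G$, taking $\omega=\ell^{3/4}/L\ge\ell^{1/4}/3$ and $\delta=n^{-1/21}$. Both rescaled Bayes rules take values in $[0,L]$, and
$$(t_{H_L}-t_{G_L})f_{G_L}=(t_{H_L}-x)(f_{G_L}-f_{H_L})+f_{H_L}'-f_{G_L}'.$$
On $|x|\le\ell$ the integrand in (1.1) is therefore at most $CL\ell\{\delta+e^{-\omega^2/4}W_{G_L}\}$. The region $|x|>\ell$ contributes at most $n^{-2}$. Hence
$$D_n(G)\le C\ell^3\{e^{-\sqrt\ell/36}R^m(G)+n^{-1/21}\}.$$
The support contains arbitrarily close points, so $R^m(G)\ge n^{-o(1)}$ by Lemma 3.1(a). Thus $D_n(G)=o(R^m(G))$.

*Case 2: $G$ has $q\ge2$ atoms.* On $\mathcal E$, the prior $H$ has at most $q$ atoms, and its first $2q-1$ moments are within $n^{-1/2+o(1)}$ of those of $G$. The priors on $[0,1]$ with at most $q$ atoms form a compact set, on which these moments determine the prior. Hence $H\to G$ uniformly on $\mathcal E$. The map from weights and atoms to the moments of orders $0,\dots,2q-1$ has a nonsingular Jacobian at $G$, namely a confluent Vandermonde matrix with rescaled columns. The weights and atoms of $H$ are therefore within $n^{-1/2+o(1)}$ of those of $G$.

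It follows that the logarithms of the unnormalized posterior weights at $x$ differ by at most $m(1+|x|)n^{-1/2+o(1)}$. The same bound then holds for the posterior means, and $D_n(G)\le n^{-1+o(1)}$. Unless the support is $\{0,1\}$, Lemma 3.1(a) applies with some $\Delta<1$ and gives $R^m(G)\ge n^{-\Delta^2-o(1)}$, which suffices.

If the support is $\{0,1\}$, then on $\mathcal E$ the prior $H$ is also carried by $\{0,1\}$, and the two prior log odds differ by $o(1)$. With $t$ the true posterior mean, $|t_n-t|\le o(1)\,t(1-t)$. Since $\mathrm E[t(1-t)]=R^m(G)\ge n^{-1-o(1)}$, we again have $D_n(G)=o(R^m(G))$. ∎

*Remark* 3.1. For a fixed noise level, Zhang and Volgushev [16] also pass from moments to posterior means at finitely supported priors. The new step above is Case 1. There the factor $e^{-\sqrt\ell/36}$ would be too large if it did not multiply $R^m(G)$.

## 4. Ratio optimality under the assumption $\mathrm E|\theta|^p<\infty$, and under no assumption

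In Section 3 we could afford to lose powers of $\log n$ in passing from densities to rules. Such logarithmic factors are also present in the inequalities of [8] and [4]. We cannot afford them now, because $n^{-1/m}$ may tend to zero arbitrarily slowly. The following lemma replaces them by a small multiple of the Bayes risks.

LEMMA 4.1. *Let $I$ be an interval of length 1 and $I^*$ the concentric closed interval of length 5. Given a prior $H$ and numbers $\eta>0$ and $A\ge16$, there is a function $\tau$ on $I$ such that*
$$\int_I(\tau-t_G)^2f_G\le CA^3\eta+\frac CA\int_{I^*}(r_G+r_H) \tag{4.1}$$
*for every prior $G$ satisfying $|f_G^{(\nu)}-f_H^{(\nu)}|\le\eta$ on $I^*$ for $\nu=0,1,2$.*

PROOF. Translate so that $I=[0,1]$. Put $F=e^{x^2/2}f_H/(C_2\eta)$, $f=e^{x^2/2}f_G/(C_2\eta)$ and $z=f-F$, where the absolute constant $C_2$ is chosen so that $|z|,|z'|,|z''|\le1$ on $I^*$. Both $F$ and $f$ are Laplace transforms of positive measures. In particular $F'$ and $u=F'/F=t_H$ are nondecreasing, and $f'/f=t_G$. Define the nonnegative functions
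$$P=F''-F'^2/F,\qquad Q=f''-f'^2/f,\qquad\Gamma=(u-t_G)^2f=(uz-z')^2/f,$$
and put $\Sigma=\int_{I^*}(P+Q)$. On $I^*$, the functions $P$ and $Q$ are comparable to $r_H/\eta$ and $r_G/\eta$. Expanding $u^2f-2uf'+f''$ in two ways gives
$$Q+\Gamma=P+u^2z-2uz'+z''. \tag{4.2}$$

Let $\tau=u$ where $|F'|\ge A^3$, and $\tau=0$ elsewhere. We must show that $\int_I(\tau-t_G)^2f\le C(A^3+\Sigma/A)$.

The part of $I$ where $|F'|<A^3$ is an interval. There $t_G^2f\le f''$ and $|f'|\le A^3+1$, so it contributes at most $2A^3+2$. By symmetry it remains to treat the part $[x_0,1]$ where $F'\ge A^3$. On $[x_0,3]$ we have $u>0$, and $F-A|z|$ is increasing. Let $x_1$ be the first point of $[x_0,3]$ at which $F\ge A|z|$. Then $x_1\le x_0+A^{-2}$.

*The interval $[x_1,3]$.* Here $|z|/F\le1/A$, so $\Gamma\le4(u^2z^2+1)/F$. By (4.2),
$$u^2|z|\le P+Q+\Gamma+2u+1. \tag{4.3}$$
Multiply by $|z|/F$ and use $2u|z|\le u^2z^2/2+2$ to obtain
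$$u^2z^2/F\le2(P+Q+\Gamma+1)/A+4/F.$$
Since $A\ge16$, it follows that $\Gamma\le16(P+Q+1)/A+40/F$. Moreover $1/F\le F''/F'^2$, whose integral over $[x_1,3]$ is at most $A^{-3}$. Thus
$$\int_{x_1}^3\Gamma\le16\Sigma/A+C. \tag{4.4}$$

*The interval $[x_0,x_1]$, when $x_1>x_0$.* Put $b=|z(x_1)|=F(x_1)/A\le1$ and $U=u(x_1)$. Then $F'(x_1)=AUb$, so $Ub\ge A^2$. Also $x_1-x_0\le F(x_1)/A^3=b/A^2$, so $|z|\le2b$ on this interval. By (4.2), $\Gamma\le F''+5U^2b$ there, and hence
$$\int_{x_0}^{x_1}\Gamma\le AUb+5U^2b^2/A^2\le2U^2b^2/A. \tag{4.5}$$
To bound $U^2b^2$, consider $[x_1,x_1+b/2]$. There $|z|\ge b/2$ and $u\ge U$, so $2u+1\le u^2|z|/2$. Then (4.3) gives $U^2b/4\le P+Q+\Gamma$. Integrating and using (4.4), we find $U^2b^2/8\le2\Sigma+C$. Substitution in (4.5) completes the proof. ∎

THEOREM 4.1. *There are absolute constants $c_0,C$ such that, for any sequence of sample sizes, one sequence of rules satisfies*
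$$R_n(G)\le\{1+Cn^{-1/(128m)}\}R^m(G)+\frac Cm\{n^{-1/32}+\mathrm P(|\theta|>n^{1/16})\} \tag{4.6}$$
*for every prior $G$ and every $n$ with $m\le c_0\log n$.*

PROOF. Put $\Omega=(\ell/8)^{1/2}$, $\omega=\Omega/L$ and $c_0=1/(8\omega_0^2)$, so that $\omega\ge\omega_0$. Let
$$\varphi_n(t)=\frac1n\sum_{j\le n}\exp\Big\{itX_j+\frac{t^2}{2m(j)}\Big\},\qquad\rho(H)=\int_{-2\Omega}^{2\Omega}|\varphi_n-\hat H|.$$
On this range, $\varphi_n$ is unbiased for $\hat G$ with variance at most $n^{-1/2}$. By Markov's inequality, the event $\mathcal E=\{\rho(G)<n^{-1/8}\}$ fails with probability at most $4\Omega n^{-1/8}$.

Among the rational priors with $\rho(H)<n^{-1/8}$, choose one for which $R(H_L)$ is within $1/n$ of the infimum. If there is none, take the point mass at 0. Rational priors are weakly dense, so Lemma 3.2(a) shows that on $\mathcal E$
$$R(H_L)\le R(G_L)+1/n.$$
On the same event, (2.3) holds for $G_L$ and $H_L$ with $\delta=2n^{-1/8}/L$.

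Put $\epsilon=e^{-\omega^2/4}=n^{-1/(32m)}$, $A=16\epsilon^{-1/4}$ and $T=\lceil2Ln^{1/16}\rceil$. Divide $[-T,T]$ into unit intervals $I$. On each, let $\tau$ be given by Lemma 4.1 for the prior $H_L$, with
$$\eta_I=C_1\{\delta+\epsilon\sup_{I^*}W_{H_L}\}.$$
By (2.2), $\sum\eta_I\le C\{n^{-1/16}+\epsilon R(H_L)\}$. Since $A^3\le Cn^{3/128}$, summing (4.1) gives, on $\mathcal E$,
$$\int_{-T}^T(\tau-t_{G_L})^2f_{G_L}\le C\{\epsilon^{1/4}R(G_L)+n^{-1/32}\}.$$
For $|x|>T$ let $\tau(x)=x$. This region contributes at most
$$\mathrm E[Z^2;|L\theta+Z|>T]\le\mathrm P(|\theta|>n^{1/16})+C/n .$$

Finally, retract $\tau(x)$ to $[x-\ell,x+\ell]$. This can increase the loss only when $|Z_{n+1}|>\ell$, and it adds at most $4\mathrm E[Z^2;|Z|>\ell]\le C/n$ to the rescaled risk. It also bounds the conditional rescaled risk on $\mathcal E^c$ by $(\ell+1)^2$. The result now follows from (1.1). ∎

THEOREM 4.2. (a) *Let $p>0$. Ratio optimal rules on the class of priors with $\mathrm E|\theta|^p<\infty$ exist if and only if $m(n)=o(\log n)$.*

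(b) *Ratio optimal rules on the class of all priors exist if and only if $m(n)$ is bounded.*

PROOF. (a) If $m(n)=o(\log n)$ and $G$ is nondegenerate, then $R^m(G)\ge n^{-o(1)}$ by Lemma 3.1(a). The additive term in (4.6) is bounded by a negative power of $n$, and $n^{-1/(128m)}\to0$. This proves sufficiency. Necessity is Lemma 3.3 with $\Delta_0$ large.

(b) If $m(n)$ is bounded and $G$ is nondegenerate, then $R^m(G)$ is bounded away from zero, and (4.6) applies. Suppose that $m(n)$ is unbounded, and choose $n_1<n_2<\cdots$ with $m(n_k+1)\ge k^2$. Divide the positive integers into consecutive blocks, the $k$th of size $2n_k$, and give each $i$ in that block the weight $p_i=2^{-k}/(2n_k)$. For $u\in[0,1]^{\mathbb N}$, let $G^u$ put mass $p_i$ at $3i+u_i$. The map $u\mapsto G^u$ is continuous, and $R^m(G^u)\le12e^{-m/2}$ by Lemma 3.1(b).

If some rules were ratio optimal, Lemma 3.2 would give a nonempty open set of $u$ on which $R_n(G^u)\le e^{-m/4}$ for all large $n=n_k$. This set contains a set obtained by fixing finitely many coordinates and leaving the rest free. Make the free coordinates iid with a smooth density of information $\mathcal I<\infty$, and reveal the indices of the atoms drawn. For large $k$ the whole $k$th block is free. With probability at least $2^{-k-1}$, the parameter $\theta_{n+1}$ is an atom of that block which has not been drawn before. The average risk is therefore at least $2^{-k-1}/(m+\mathcal I)$. Since $k\le m^{1/2}$, this exceeds $e^{-m/4}$ for large $k$, a contradiction. ∎

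*Remark* 4.1. Use the rule of Theorem 4.1 when $m\le c_0\log n$, and $t_n=X_{n+1}$ otherwise. Then, for all sample sizes, all $G$ and $n\ge2$,
$$D_n(G)\le C\{1/\log n+\mathrm P(|\theta|>n^{1/16})\}.$$
Thus $D_n(G)\to0$ is always attainable. Any finite moment gives the rate $1/\log n$, whereas Theorem 4.1 of [10] gives $(\log n)^{-\gamma/(2+\gamma)}$ with $2+\gamma$ moments and bounded sample sizes.

## 5. Efficiency for arbitrary sample sizes

Write $N_n(\lambda)$ for the sum (2.6) over $J=\{1,\dots,n\}$. The conditions in the last column of the table in Section 1 are cases (U) and (B) of
$$\liminf_{n\to\infty}N_n(\lambda)/L>0\quad\text{for every }\lambda>0. \tag{5.1}$$
One may read $N_n(\lambda)$ as the number of past problems precise enough to be useful, and $L$ as the number of distinguishable parameter values in a unit interval. The following lemma explains why their ratio need not tend to infinity.

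LEMMA 5.1. *Fix $G$, and put $f=f_{G_L}$ and $s=f'/f$. Along any sequence of pairs $(m,h)$ with $h\to0$ and $hL$ bounded, $\int_{\{f<h\}}s^2f\to0$.*

PROOF. By passing to subsequences, we may assume that $m$ is constant or that $m\to\infty$. The first case follows from dominated convergence. In the second, Hölder's inequality and (1.2) reduce the claim to $\int_{\{f<h\}}|f'|\to0$.

Write $f=f_a+f_s$ according to the absolutely continuous and singular parts of $G$, and let $g$ be the density of the former. Since $\mathrm EZ=0$,
$$\|f_a'\|_1\le\mathrm E\big[\,|Z|\,\|g(\cdot-Z/L)-g\|_1\big]\to0 .$$
By the Schwarz inequality and (1.2), $\int_{\{f<h\}}|f_s'|\le\{\int\min(f_s,h)\}^{1/2}$. The singular part $G_s$ is carried by open sets $O$ of arbitrarily small Lebesgue measure $|O|$. For each of them,
$$\int\min(f_s,h)\le hL|O|+\int\mathrm P(\theta+Z/L\notin O)\,dG_s(\theta)=hL|O|+o(1).$$
This proves the lemma. ∎

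For the converse we need a perturbation that the present observation can see and the past observations cannot. Let $\phi_v$ be the $N(0,v)$ density.

LEMMA 5.2. *Fix $\lambda,p>0$, and take either case (U) or case (B). For large $L$ there is a real function $b$ with $\int b=0$ such that*
$$|b(y)|\le C(1+|y|)^{-p-3},\qquad\|b*\phi_v\|_1\le Ce^{-\lambda d(v)}\quad(v>0), \tag{5.2}$$
*and $|(b*\phi)'|\ge c$ on an interval $S$ of length at most 1. Here $c,C,S$ depend only on $\lambda$ and $p$. In case (B), $b$ vanishes outside $[-L/4,L/4]$.*

PROOF. Let $b_0$ be a smooth probability density supported in $[-1,1]$. Let $\beta:[0,1]\to[0,1]$ be smooth, with $\beta=0$ on $[0,1/2]$ and $\beta(1)=1$. Define $a$ by $1/(64a)=2\lambda+1$, and put $r=\lfloor L/(32a)\rfloor$. Let $Q=\beta$ in case (U), and let $Q$ be the Bernstein polynomial of $\beta$ of degree $2r$ in case (B). Define $b$ by
$$\hat b(t)=\hat b_0(t)\,Q(\sin^2at).$$
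Then $b(y)=\sum_jc_jb_0(y-2aj)$, where the $c_j$ are the Fourier coefficients of the periodic factor. Each derivative of $Q$ is bounded by the supremum of the corresponding derivative of $\beta$. So the $c_j$ decay faster than any power, uniformly in $L$, which gives the first bound in (5.2).

We have $\int b=Q(0)=0$. In case (B) the support lies in $|y|\le4ar+1\le L/4$. As $L\to\infty$, $b$ converges in $L_2$ to a nonzero function. Hence $(b*\phi)'$ converges uniformly to a nonzero continuous function, and this gives $S$.

We claim that
$$Q(\sin^2at)\,e^{-vt^2/2}\le e^{-d(v)/(64a)}. \tag{5.3}$$
In case (U), the left side vanishes unless $t^2\ge1/(2a^2)$, and the claim follows. In case (B), $Q(y)\le\mathrm P\{\mathrm{Bin}(2r,y)\ge r\}\le\min(1,4y)^r$. With $z=\min(1,4a^2t^2)$, the left side of (5.3) is at most
$$z^re^{-vz/(8a^2)}\le\Big\{\frac z{1+vz/(8a^2r)}\Big\}^r\le\Big(1+\frac v{8a^2r}\Big)^{-r}.$$
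Since $8a^2r\le L$ and $r\ge L/(64a)$, the claim follows again.

For $g=b*\phi_v$, Plancherel's theorem and (5.3) give $\|g\|_2\le Ce^{-(2\lambda+1)d(v)}$. Also $\|yg\|_2\le C(1+v)^{1/2}\le Ce^{d(v)}$. Carlson's inequality $\|g\|_1^2\le2\pi\|g\|_2\|yg\|_2$ gives the second bound in (5.2). ∎

THEOREM 5.1. (a) *Efficient rules on the class of all priors exist if and only if (5.1) holds with $d(v)=v$. For each $p>0$, the same is true of the class of priors with $\mathrm E|\theta|^p<\infty$.*

(b) *Efficient rules on the class of priors on $[0,1]$ exist if and only if (5.1) holds with $d(v)=L\log(1+v/L)$.*

PROOF OF SUFFICIENCY. Since $N_n(\lambda)\ge ne^{-\lambda m}$, condition (5.1) implies $N_n(\lambda)\to\infty$ for every $\lambda$. Order the past problems by sample size and assign them alternately to $J_1$ and $J_2$. Then $N_{J_i}(\lambda)\ge\{N_n(\lambda)-1\}/2$ for $i=1,2$ and all $\lambda$. We construct candidate rules from $J_1$ and choose among them with $J_2$.

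Put $f=f_{G_L}$, $s=f'/f$ and $\mathcal L(\psi)=\int(\psi-s)^2f$. By (1.1), the rule $\tau(x)=x+\psi(x)$ has $mD_n(G)=\mathrm E\mathcal L(\psi)$. Let $\mathrm{tr}_k$ denote retraction to $[-k,k]$, and define
$$h_k=\frac{k^4V_k}{N_{J_1}(\lambda_k)},\qquad\psi_k=\mathrm{tr}_k\frac{f_{k,J_1}'}{\max(f_{k,J_1},h_k)},\qquad\bar\psi_k=\mathrm{tr}_k\frac{f'}{\max(f,h_k)}.$$
The difference $|\bar\psi_k-s|$ is at most $|s|$, and it vanishes unless $f<h_k$ or $|s|>k$. For fixed $k$, we have $h_k\to0$ with $h_kL$ bounded. Lemma 5.1 and (1.2) therefore give $\mathcal L(\bar\psi_k)\le3/k^2+o(1)$.

For $y>0$, the number $y\,\mathrm{tr}_k(x/y)$ is the retraction of $x$ to $[-ky,ky]$. Hence, for $y,y'>0$,
$$y\,|\mathrm{tr}_k(x/y)-\mathrm{tr}_k(x'/y')|\le|x-x'|+2k|y-y'| .$$
Let $\alpha$ be the sum of the absolute biases of $f_{k,J_1}$ and $f_{k,J_1}'$, and $\zeta$ the sum of their absolute deviations from their means. Then
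$$(\psi_k-\bar\psi_k)^2f\le4k^2\min\Big\{1,\frac{\alpha+\zeta}{\max(f,h_k)}\Big\}^2f\le8k^2(\alpha+\zeta^2/h_k).$$
By (2.8), the expected integral of the right side is at most $Ck^2(e^{-k}+k^{-4})$. Consequently
$$\limsup_{n\to\infty}\mathrm E\mathcal L(\psi_k)\le C/k^2\quad\text{for each fixed }k. \tag{5.4}$$

Let $q$ be the largest integer not exceeding $n$ for which $q^7V_q\le N_{J_2}(\lambda_q)$. It exists for large $n$ and tends to infinity. Choose $k^*\le q$ to minimize
$$\int(\psi_k^2f_{q,J_2}-2\psi_kf_{q,J_2}').$$
Given the observations in $J_1$, this quantity estimates $\mathcal L(\psi_k)-\int s^2f$. By (2.8), its mean absolute error is at most $Cq^2(e^{-q}+q^{-7/2})$. Summing these errors over $k\le q$ gives
$$\mathrm E\mathcal L(\psi_{k^*})\le\min_{k\le q}\mathrm E\mathcal L(\psi_k)+Cq^3(e^{-q}+q^{-7/2}),$$
which tends to zero by (5.4).

PROOF OF NECESSITY. Suppose that $N_n(\lambda)/L\to0$ along a subsequence, to which we restrict attention. Then $L\to\infty$, because $N_n(\lambda)\ge ne^{-\lambda m}$. Let $\mathcal U$ consist of the priors with $G([1/4,3/4])\ge1/2$ that satisfy $\mathrm E|\theta|^p\le1$ in case (U), or are carried by $[0,1]$ in case (B). In case (B) take $p=1$ in Lemma 5.2. The set $\mathcal U$ is weakly compact. We shall find $c_*>0$, depending only on $\lambda$ and $p$, such that for every nonempty relatively open $O\subset\mathcal U$,
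$$\sup_{G\in O}mD_n(G)\ge c_*\quad\text{for all large }n. \tag{5.5}$$
Lemma 3.2, applied to $mD_n-c_*/2$, then shows that the rules cannot be efficient.

By truncating, smoothing and mixing, we can find in $O$ a prior with a density $g$ that is positive and continuously differentiable on $[0,1]$ and has $\int_{1/4}^{3/4}g>1/2$. In case (U) we can also arrange that $\int|\theta|^pg<1$ and that $(1+|\theta|)^{p+3}g(\theta)$ is bounded away from zero. For integers $i\in[L/4,3L/4]$ put $a_i=g(i/L)/L$. For signs $\xi=(\xi_i)$, let $G^\xi$ be the prior under which $L\theta$ has density
$$L^{-1}g(y/L)+\eta\sum_i\xi_ia_ib(y-i), \tag{5.6}$$
with $b$ from Lemma 5.2. Below, $\eta$, $c$ and $C$ depend only on $\lambda$ and $p$, although how large $n$ must be depends on $g$.

We first check that $G^\xi\in O$. By (5.2), for $0\le y\le L$,
$$\sum_ig(i/L)|b(y-i)|\le Cg(y/L)+O(1/L).$$
For other $y$ this sum is zero in case (B), and is $O(L^{-p-2})g(y/L)$ in case (U). So for small $\eta$ and large $n$, the perturbation in (5.6) is dominated by the first term, and (5.6) is a probability density. Since $\int b=0$, the integral of any bounded Lipschitz function against $G^\xi$ tends to its integral against $g$, uniformly in $\xi$. By the domination, this extends to every $g$-integrable function. Thus the constraints defining $\mathcal U$ hold, and all $G^\xi$ lie in $O$ for large $n$.

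Now compare two sign vectors that differ only at $i$. By (5.2), the total variation distance between the two laws of $(X_1,\dots,X_n)$ is at most
$$\eta a_i\sum_{j\le n}\|b*\phi_{v_j}\|_1\le Ca_iN_n(\lambda)=o(1), \tag{5.7}$$
uniformly in $i$ and $\xi$. The two densities of $LX_{n+1}$ are $f_\pm=\bar f\pm u$, where $u=\eta a_i(b*\phi)(\cdot-i)$. On $i+S$, the smoothness of $g$ and Lemma 5.2 give, uniformly,
$$|\bar f-a_i|+|\bar f'|\le\{C\eta+o(1)\}a_i,\qquad|u|\le C\eta a_i,\qquad|u'|\ge c\eta a_i .$$
Fix $\eta$ small enough. Then on $i+S$ we have $a_i/2\le f_\pm\le2a_i$, and the two Bayes rules differ by
$$\Big|\frac{f_+'}{f_+}-\frac{f_-'}{f_-}\Big|=\frac{2|u'\bar f-u\bar f'|}{f_+f_-}\ge c\eta .$$
In view of (5.7), the contributions of $i+S$ to (1.1) under the two priors add up to at least $c\eta^2a_i$, whatever the rule. The intervals $i+S$ do not overlap. Averaging over $\xi$, as in Assouad's method, gives
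$$\max_\xi mD_n(G^\xi)\ge c\eta^2\sum_ia_i\ge c\eta^2/2$$
for large $n$. This is (5.5). ∎

*Remark* 5.1. Since $N_n(\lambda)\le n$, efficiency on any of the three classes requires $m(n)=O(n^2)$. If $m(n)$ is nondecreasing and $m(2n)=O(m(n))$, then $v_j$ is bounded for $(n+1)/2\le j\le n$, and $N_n(\lambda)$ is of order $n$. For such sequences, efficient rules exist if and only if $m(n)=O(n^2)$.

*Remark* 5.2. For irregular sequences the two conditions differ. Let $m(j)=1$ except at indices $n_k+1$, where $n_k\ge2k$ is increasing and $m(n_k+1)\ge k^3$. At $n=n_k$, the earlier large samples contribute only $o(L)$ to $N_n(\lambda)$. Condition (5.1) then becomes $m(n)=o(\log n)$ in case (U), and $m(n)=o\{(\log n/\log\log n)^2\}$ in case (B).

## 6. Concluding remarks

Theorem 4.2(b) identifies the role of the boundedness assumption of [10]: it is exactly what is needed for ratio optimality at every nondegenerate prior. Under a moment condition, or on $[0,1]$, it can be relaxed to the logarithmic conditions of Theorems 4.2(a) and 3.1 and no further. These conditions involve only the growth of $m(n)$, so a past made up almost entirely of single observations meets them as well as any other. Efficiency permits much faster growth, but it depends on how the past sample sizes compare with the present one.

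The closest earlier result on the scale $n^2$ is Corollary 2 of Liu [9]. After rescaling, it says that when all sample sizes equal $m$, the minimax value of $mD_n$ over $\mathrm E|\theta|^p\le1$ is of order $\min\{1,(m^{1/2}/n)^{p/(p+1)}\}$. Uniform convergence in that setting therefore requires $m=o(n^2)$. Theorem 5.1 treats arbitrary unequal sample sizes, needs no tail condition, includes the boundary case $m(n)=n^2$, and shows that beyond the boundary every procedure fails at some fixed prior.

Our characterizations concern convergence at each fixed $G$, with known variance and nonrandom sample sizes. The exponents in (4.6) have not been optimized, and we make no claim that the rules of Sections 3 and 4 can be computed quickly.
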